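# Concatenated quantum polar codes beyond the coherent information

Claude

*Autonomous unpublished manuscript*

## Abstract

The concatenated polar coding scheme of Renes, Sutter, Dupuis and Renner sends quantum information without preshared entanglement, at a rate no smaller than the coherent information. Its authors, and Hirche in his thesis, asked whether the rate can be larger and whether it can reach the quantum capacity. We answer both questions for channels with a qubit input.

We first give a multi-letter formula for the rate of the unmodified scheme. It shows that the scheme exceeds the hashing bound of the depolarizing channel on an interval of noise levels.

Our main result is that the scheme can exceed every finite truncation of the capacity formula. For every $n$ and $\epsilon>0$ there is a qubit Pauli channel whose coherent information vanishes on up to $n$ uses, for all entangled inputs, and on which the scheme achieves a fraction $1-\epsilon$ of the quantum capacity. These channels are strongly biased, and their capacity is positive but small.

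Finally, we give a qubit-input channel of positive capacity on which the scheme has rate zero, for every orthonormal input basis and every input distribution.

## 1 Introduction

The quantum capacity of a channel is known only as a limit: one maximizes the coherent information over $n$ uses, divides by $n$, and lets $n$ grow [1]. The limit is needed because the first term can be too small. For a constructive coding scheme it is therefore natural to ask how much of the remainder it collects.

Polar codes were introduced by Arıkan [2] and extended to classical-quantum channels by Wilde and Guha [3]. For quantum communication, Hirche's thesis [4] distinguishes two approaches. The *simultaneous* scheme [5, 6] has net rate equal to the symmetric coherent information, and in general it consumes entanglement [7]. The *concatenated* scheme [8] protects the amplitude with an inner polar code and the phase with an outer one. It needs no entanglement, and on Pauli channels it has essentially linear encoding and decoding complexity. The later construction based on Clifford gates [9] also achieves the symmetric coherent information.

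For the concatenated scheme the coherent information is only a lower bound on the rate. Sections VII and VIII of [8] ask whether the scheme can exceed it, and whether it can achieve the capacity. The question is repeated in [4, Section 5.1]. We are not aware of a published answer.

Codes that exceed the coherent information are known. DiVincenzo, Shor and Smolin [10] used short repetition codes on the depolarizing channel, and Smith and Smolin [11] found that long repetition codes are effective for biased Pauli noise. Repetition and parity encodings also give non-additivity for classical-quantum wiretap channels [12]. In these works the inner code is chosen for the purpose. In the concatenated scheme it is determined by the receiver's amplitude channel alone.

In this work we show that this inner code does at least as well as every repetition or single parity check code whose length is a power of two. It follows that the scheme exceeds the hashing bound of the depolarizing channel for error probabilities from $0.184$ to a point beyond the hashing threshold.

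The gain can be almost the whole capacity. Consider independent bit flips of probability $(1-\lambda)/2$ and phase flips of probability $100\lambda^2/\ln(1/\lambda)$. As $\lambda\to0$, the scheme achieves a fraction $1-o(1)$ of the capacity, which is of order $\lambda^2$. Yet no input on at most $\lambda^{-1/4}$ uses has positive coherent information. Most of our work goes into this last statement. Cubitt et al. [13] showed that arbitrarily many uses may be needed to detect capacity, with channels whose dimension grows with the number of uses. Here input and output are single qubits. We know of no earlier proof in bounded dimension.

The scheme can also miss the capacity entirely. We construct a qubit-input channel that looks classical to both receiver and environment in every orthonormal basis. This forces the rate of the scheme to be zero, although an entangled input on two uses has positive coherent information.

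The paper is organized as follows. Section 2 fixes notation and recalls the scheme. Section 3 derives its rate. Section 4 treats Pauli channels and contains the main result, Theorem 9. Section 5 gives the channel on which the scheme fails, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and definitions

We write $[m]=\{1,\dots,m\}$, $u^i=(u_1,\dots,u_i)$, $u_i^j=(u_i,\dots,u_j)$ and $u_{\mathcal S}=(u_s:s\in\mathcal S)$. The Hamming distance is $d(x,y)$, the binary entropy is $h$, and $\circ$ between matrices is the entrywise product. For a unit vector $|\phi\rangle$ we write $\phi=|\phi\rangle\langle\phi|$. Entropies are in bits, except in Sections 4.2 and 4.3, where they are in nats.

A channel $\mathcal N$ from $A'$ to $B$ has a dilation with environment $E$. If $A$ purifies the input $\rho$, the coherent information is
$$I_c(\rho,\mathcal N)=-H(A|B)=H(B)-H(E).$$
It is convex in $\mathcal N$, by concavity of the conditional entropy, and processing the output cannot increase it. It is zero for pure $\rho$. We set
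$$Q^{(1)}(\mathcal N)=\max_\rho I_c(\rho,\mathcal N),\qquad Q(\mathcal N)=\sup_n\frac1nQ^{(1)}(\mathcal N^{\otimes n}).$$
The second quantity is the quantum capacity [1].

For $L=2^\ell$ the polar transform is $G_L=B_L\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes\ell}$, where $B_L$ is the bit reversal [2]. Let $U^L=Z^LG_L$. Then $U_1$ is the parity of $Z^L$, and $U^{L-1}$ determines $Z^L$ up to complementing all bits.

We also use the recursive structure of the transform. Let $m\le L$ be a power of two. Cut $Z^L$ into $L/m$ consecutive groups, and apply $G_m$ to group $j$ to obtain $(\hat U^{(j)}_1,\dots,\hat U^{(j)}_m)$. If $U^L$ is cut into $m$ consecutive blocks, then its $s$-th block is
$$(\hat U_s^{(1)},\dots,\hat U_s^{(L/m)})\,G_{L/m}.\tag{1}$$

### 2.2 Concatenated scheme

Let $\mathcal N$ have a qubit input. The scheme depends on an orthonormal *amplitude basis* $\{|0\rangle,|1\rangle\}$ of the input and on a distribution $\pi$ on $\{0,1\}$. Let $Z\sim\pi$, and let $B$ and $E$ be the outputs of the dilation on input $|Z\rangle$. Since $BE$ is pure given $Z$,
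$$I_c(\pi):=I_c\Big(\sum_z\pi(z)|z\rangle\langle z|,\ \mathcal N\Big)=I(Z;B)-I(Z;E).\tag{2}$$

Take $L$ independent copies and put $U^L=Z^LG_L$. The inner layer reveals $U_{\mathcal F}$, where the frozen set $\mathcal F$ is the complement of the set $\mathcal I$ of indices that are nearly determined by $U^{i-1}$ and $B^L$. Polarization for classical-quantum states [8, Section III] gives
$$|\mathcal F|=L\,H(Z|B)+o(L),\qquad\sum_{i\in\mathcal I}H(U_i|U^{i-1}B^L)=o(L).\tag{3}$$
These are the only properties of the two sets that we use.

The outer layer reconciles the phase of the remaining $|\mathcal I|$ qubits across many inner blocks. Per block it spends the conditional entropy of that phase given the receiver's systems. By the uncertainty relation [8, Lemma 2], the number of qubits left is $H(U_{\mathcal I}|U_{\mathcal F}E^L)$, up to $o(L)$. We take the resulting coding theorem from [8, Sections IV and VI]: as the two block lengths grow, the scheme is reliable and has rate $R_L+o(1)$, where
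$$R_L=\frac1L\,H(U_{\mathcal I}|U_{\mathcal F}E^L).\tag{4}$$

## 3 Rate of the concatenated scheme

In this section we express the limit of (4) as a supremum over finite blocks, so that every finite block gives a lower bound. The proof counts frozen indices within subtrees of the polar transform, a device used in [7, 14] to compare polarized sets.

For a power of two $m$, put $\hat U^m=Z^mG_m$, and for $\mathcal S\subseteq[m]$ define
$$r_m(\mathcal S)=\frac1m\Big[H(\hat U_{\mathcal S}|\hat U_{\mathcal S^c}E^m)-\sum_{s\in\mathcal S}H(\hat U_s|\hat U^{s-1}B^m)\Big].$$

**Theorem 1.** *For every qubit-input channel, amplitude basis and input distribution, the limit $R=\lim_LR_L$ exists and*
$$R=\sup_{m,\mathcal S}\,r_m(\mathcal S).$$

*Proof.* By (3), $R_L=r_L(\mathcal I)+o(1)$. Hence $\limsup R_L$ is at most the supremum.

For the other direction fix $m$ and $\mathcal S$. Let $\mathcal J\subseteq[L]$ be the union of the blocks in (1) with $s\in\mathcal S$. Conditioning reduces entropy, and revealing one bit reduces it by at most one. Therefore
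$$LR_L=H(U^L|U_{\mathcal F}E^L)\ge H(U^L|U_{\mathcal F}U_{\mathcal J^c}E^L)\ge H(U_{\mathcal J}|U_{\mathcal J^c}E^L)-|\mathcal F\cap\mathcal J|.$$
The matrix $G_{L/m}$ is invertible and the groups are independent. So the last entropy equals $\frac LmH(\hat U_{\mathcal S}|\hat U_{\mathcal S^c}E^m)$.

Write $H_i=H(U_i|U^{i-1}B^L)\in[0,1]$. These numbers sum to $L\,H(Z|B)$, so (3) gives $\sum_{i\in\mathcal F}(1-H_i)=o(L)$. Using (1) and the chain rule,
$$|\mathcal F\cap\mathcal J|\le\sum_{i\in\mathcal J}H_i+o(L)=\frac Lm\sum_{s\in\mathcal S}H(\hat U_s|\hat U^{s-1}B^m)+o(L).$$
Thus $\liminf R_L\ge r_m(\mathcal S)$. ∎

The choices $\mathcal S=\emptyset$ and $\mathcal S=[m]$ give the known bound $R\ge\max\{0,I_c(\pi)\}$. The choices $\mathcal S=\{m\}$ and $\mathcal S=\{2,\dots,m\}$ give, by the chain rule,
$$R\ge\frac1m\Big[I(\hat U_m;B^m|\hat U^{m-1})-I(\hat U_m;E^m|\hat U^{m-1})\Big],\tag{5}$$
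$$R\ge I_c(\pi)+\frac1m\Big[I(\hat U_1;E^m)-I(\hat U_1;B^m)\Big].\tag{6}$$
Bound (5) corresponds to a repetition code and bound (6) to a single parity check.

## 4 Pauli channels

A Pauli channel applies $\sigma_X^e\sigma_Z^f$ with probability $P(e,f)$. Throughout this section the scheme uses the computational basis and uniform $\pi$. Then $I_c(\pi)=1-H(P)$ bits, which is the *hashing bound*. A dilation is
$$|z\rangle\mapsto\sum_{e,f}\sqrt{P(e,f)}\,(-1)^{fz}\,|z\oplus e\rangle^B|e,f\rangle^E.$$
The receiver sees a binary symmetric channel with bias $\lambda=1-2\Pr(e=1)$. The environment holds $e$, together with a pure state proportional to $\sum_f\sqrt{P(e,f)}(-1)^{fz}|f\rangle$.

### 4.1 Exceeding the hashing bound

We first apply (6) with a long parity check. Put
$$\zeta=2\sqrt{P(0,0)P(0,1)}+2\sqrt{P(1,0)P(1,1)}.$$

**Proposition 2.** *If $\zeta>\lambda^2$, then $R>1-H(P)$.*

*Proof.* For the receiver, $\hat U_1$ passes through a binary symmetric channel with bias $\lambda^m$. Hence
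$$I(\hat U_1;B^m)=1-h\Big(\frac{1-\lambda^m}2\Big)\le\lambda^{2m}.$$

Now let $\mathbf e,\mathbf f\in\{0,1\}^m$ be the error strings, and let $\bar{\mathbf f}$ be the complement of $\mathbf f$. Average the environment's state over all inputs of parity $u$. The matrix element between $\mathbf f$ and $\mathbf f'$ survives only if $\mathbf f'\in\{\mathbf f,\bar{\mathbf f}\}$. The state is therefore a direct sum, over $\mathbf e$ and unordered pairs $\{\mathbf f,\bar{\mathbf f}\}$, of the rank-one operators with vectors
$$\sqrt{P^m(\mathbf e,\mathbf f)}\,|\mathbf f\rangle+(-1)^u\sqrt{P^m(\mathbf e,\bar{\mathbf f})}\,|\bar{\mathbf f}\rangle.$$
The traces of these blocks do not depend on $u$, and the average over $u$ is diagonal. Using $h(x)\ge2\min\{x,1-x\}$,
$$I(\hat U_1;E^m)=H\big(\mathbf f\,\big|\,\mathbf e,\{\mathbf f,\bar{\mathbf f}\}\big)\ge\sum_{\mathbf e,\mathbf f}\min\{P^m(\mathbf e,\mathbf f),P^m(\mathbf e,\bar{\mathbf f})\}.$$

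By Chernoff's theorem [15], the $m$-th root of the last sum converges to
$$\min_{0\le s\le1}\sum_{e,f}P(e,f)^sP(e,f\oplus1)^{1-s}.$$
The function being minimized is convex and symmetric about $s=\frac12$, so the minimum is $\zeta$. The bracket in (6) is thus positive for all large $m$. ∎

The depolarizing channel has $P(0,0)=1-p$, and its other three probabilities equal $p/3$. Its hashing bound first vanishes at $p_h\approx0.1893$.

**Theorem 3.** *There is $p_1>p_h$ such that, on the depolarizing channel with $0.184\le p\le p_1$,*
$$R>\max\{0,\ 1-h(p)-p\log_23\}.$$

*Proof.* Here $\zeta=2\sqrt{p(1-p)/3}+2p/3$ and $\lambda=1-4p/3$. At $p=0.184$ we have $\zeta>0.5700$ and $\lambda^2<0.5696$. On $[0,\frac12]$ the first quantity increases and the second decreases. Proposition 2 therefore covers $0.184\le p\le p_h$.

At $p_h$ the right side of (6) is positive for some fixed $m$. It is continuous in $p$, so it stays positive up to some $p_1>p_h$. ∎

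### 4.2 Approaching the quantum capacity

We now turn to channels where the gain is large compared with the capacity. For $0<\lambda<1$, let $\mathcal P_{\lambda,q}$ apply $\sigma_X$ with probability $(1-\lambda)/2$ and, independently, $\sigma_Z$ with probability $q$. Put
$$C=\ln2-h\Big(\frac{1-\lambda}2\Big)\ge\frac{\lambda^2}2.$$
The bit flip channel has quantum capacity $C$ [16], and $\mathcal P_{\lambda,q}$ is a degraded version of it. Hence $Q(\mathcal P_{\lambda,q})\le C$.

The next bound evaluates (5) for a long repetition code, the code that Smith and Smolin [11] proposed for biased noise.

**Proposition 4.** *Let $\lambda^4\le q\le\lambda^2/2$ and $\kappa=q/\lambda^2$. On $\mathcal P_{\lambda,q}$,*
$$R\ge\Big(1-4\kappa\ln\frac e\kappa\Big)\,C.$$

*Proof.* Choose a power of two $m$ with $q/\lambda^4<m\le2q/\lambda^4$. Then $\kappa^2<mq\le2\kappa^2\le\frac12$.

Given $\hat U^{m-1}$, the input is a known shift of a uniform bit repeated $m$ times. The shift acts unitarily on $B^m$ and on $E^m$, so we may ignore it.

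Apart from the bit flips, which are independent of the input, the environment holds one of two pure states with overlap $(1-2q)^m$. Its information is
$$h\Big(\frac{1-(1-2q)^m}2\Big)\le h(mq)\le mq\ln\frac e{mq}.$$

Let $\nu$ be the distribution of the receiver's output on $\{0,1\}^m$. His information is $mC-D(\nu\|\mathrm{unif})$. By Jensen's inequality,
$$D(\nu\|\mathrm{unif})\le\ln\sum_y2^m\nu(y)^2=\ln\frac{(1+\lambda^2)^m+(1-\lambda^2)^m}2\le\ln\cosh(m\lambda^2)\le\frac{m^2\lambda^4}2.$$
Inserting both estimates in (5) gives
$$R\ge C-\frac{m\lambda^4}2-q\ln\frac e{mq}\ge C-2q\ln\frac e\kappa.$$
Finally, $2q=2\kappa\lambda^2\le4\kappa C$. ∎

### 4.3 Vanishing of the multi-letter coherent information

In this section we show that the same channels can have no positive coherent information on any moderate number of uses. We split the coherent information into a gain, due to the bias $\lambda$, and a loss, due to the phase flips. Both are compared with the same sum over pairs of basis strings. For neighbouring strings the gain has a coefficient of order $\lambda^2$ and the loss one of order $q\ln\frac1{nq}$. The comparison is multiplicative, so it also covers inputs arbitrarily close to pure states.

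#### Two auxiliary estimates

For $\sigma\ge0$ with trace $s$, define
$$S(\sigma)=s\ln s-\operatorname{tr}\sigma\ln\sigma=s\,H(\sigma/s).$$
This function is nonnegative, homogeneous and concave. Therefore
$$\sigma\ge\sum_j\sigma_j,\quad\sigma_j\ge0\qquad\Longrightarrow\qquad S(\sigma)\ge\sum_jS(\sigma_j).\tag{7}$$
We use the representation
$$S(\sigma)=\int_0^\infty\big[\ln\det(I+t\sigma)-\ln(1+ts)\big]\frac{dt}{t^2}.\tag{8}$$
To check it, let $s_i$ be the nonzero eigenvalues of $\sigma$. Integration by parts turns the right side into
$$\sum_is_i\int_0^\infty\frac{(s-s_i)\,dt}{(1+ts_i)(1+ts)}=\sum_is_i\ln\frac s{s_i}.$$
The study of entropy through the coefficients of this determinant goes back to Mitchison and Jozsa [17].

For unit vectors put $\delta(\phi,\phi')=1-|\langle\phi|\phi'\rangle|^2$.

**Lemma 5.** *For $a,b>0$ and $r\ge1$,*
$$S(a\phi+rb\phi')\ge\delta(\phi,\phi')\;b\ln\Big(1+\frac ab\Big)\,(1+\ln r).$$

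*Proof.* Write $c=rb$ and $\delta=\delta(\phi,\phi')$. The determinant in (8) is $1+t(a+c)+t^2ac\,\delta$. The integrand is concave in $\delta$ and vanishes at $\delta=0$. So $S$ is at least $\delta$ times its value at $\delta=1$, which is
$$g(c)=a\ln(1+c/a)+c\ln(1+a/c).$$
The derivative of $g$ with respect to $\ln c$ is $c\ln(1+a/c)$, which increases with $c$. Hence $g(rb)\ge g(b)+b\ln(1+a/b)\ln r$. Also $g(b)\ge b\ln(1+a/b)$. ∎

**Lemma 6.** *For unit vectors $\phi_1,\dots,\phi_k$, with $\phi_{k+1}=\phi_1$,*
$$0\le1-\operatorname{Re}\prod_{i=1}^k\langle\phi_{i+1}|\phi_i\rangle\le(k+1)\sum_{i=1}^k\delta(\phi_i,\phi_{i+1}).$$

*Proof.* The lower bound is clear. Put $|\chi_1\rangle=|\phi_1\rangle$, and successively choose phase multiples $|\chi_{i+1}\rangle$ of $|\phi_{i+1}\rangle$ such that $c_i=\langle\chi_{i+1}|\chi_i\rangle\ge0$. Then $|\chi_{k+1}\rangle=e^{i\alpha}|\chi_1\rangle$ for some $\alpha$, and the real part of the product is $\cos\alpha\prod_ic_i$.

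Write $\delta_i=1-c_i^2\ge1-c_i$. The triangle and Cauchy–Schwarz inequalities give
$$2(1-\cos\alpha)=\|\chi_{k+1}-\chi_1\|^2\le k\sum_i\|\chi_{i+1}-\chi_i\|^2\le2k\sum_i\delta_i,$$
where the norms are those of the vectors. Also $1-\prod_ic_i\le\sum_i\delta_i$. The claim follows from
$$1-\cos\alpha\prod_ic_i\le\Big(1-\prod_ic_i\Big)+(1-\cos\alpha).\qquad∎$$

#### Splitting the channel

Assume from now on that
$$8n\lambda\le1,\qquad0<nq\le\tfrac12.\tag{9}$$
In the rest of this section $|x\rangle$, for $x\in\{0,1\}^n$, denotes the product eigenbasis of $\sigma_X$. In this basis the phase noise, denoted $\mathcal Z$, flips each bit of $x$ with probability $q$. The bit noise multiplies the matrix element $(x,x')$ by $\lambda^{d(x,x')}$.

Define a matrix $T$ by $T_{xx}=0$ and $T_{xx'}=2\lambda^{d(x,x')}$ for $x\ne x'$. With $\tau=1/(8n\lambda)\ge1$,
$$\sum_{x'}T_{xx'}\,\tau^{d(x,x')}=2\big((1+\lambda\tau)^n-1\big)\le2(e^{1/8}-1)<\tfrac13.\tag{10}$$
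In particular the row sums of $T$ are below $\frac13$. So $I+T$ is positive definite with unit diagonal, and $\mathcal M(\rho)=(I+T)\circ\rho$ is a channel. It commutes with $\mathcal Z$, because $T_{xx'}$ depends only on $x\oplus x'$. If $\Delta$ denotes complete dephasing in this basis, then
$$\mathcal P_{\lambda,q}^{\otimes n}=\tfrac12\,\mathcal Z\Delta+\tfrac12\,\mathcal Z\mathcal M.$$

Fix an arbitrary input $\rho$ and write its purification as $\sum_x\sqrt{p_x}\,|\phi_x\rangle^A|x\rangle$, with unit vectors $|\phi_x\rangle$. The output of $\mathcal Z\Delta$ is a classical string $Y$. Convexity and data processing give
$$2\,I_c(\rho,\mathcal P_{\lambda,q}^{\otimes n})\le I_c(\rho,\mathcal M)-H(A|Y).\tag{11}$$

For an unordered pair $\{x,x'\}$ of distinct strings, let $u$ be the larger and $v$ the smaller of $p_x$ and $p_{x'}$. Define
$$\mu_{xx'}=\delta(\phi_x,\phi_{x'})\;v\,\Big(1+\ln\frac uv\Big),$$
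with $\mu_{xx'}=0$ if $v=0$. Let $W_d\ge0$ be the sum of $\mu_{xx'}$ over the unordered pairs at distance $d$.

**Proposition 7.** *Under (9), every input satisfies*
$$I_c(\rho,\mathcal M)\le42\lambda^2\,W_1+\sum_{d\ge2}7\,(8n\lambda^2)^d\,W_d,\tag{12}$$
$$H(A|Y)\ge\frac q4\ln\Big(\frac1{nq}\Big)W_1+\sum_{d\ge2}\frac{\ln2}2\Big(\frac{q^{2/3}}{2n}\Big)^dW_d.\tag{13}$$

*Proof of (12).* Let $D=\operatorname{diag}(p_x)$ and $\Gamma_{xx'}=\langle\phi_{x'}|\phi_x\rangle$. The output of $\mathcal M$ is $\sqrt D\,(I+T\circ\Gamma)\sqrt D$. The vectors $|\phi_x\rangle|x\rangle$ are orthonormal, so the joint state of reference and output has the same nonzero spectrum as $\sqrt D\,(I+T)\sqrt D$.

For $t>0$ put
$$\omega_x=\frac{tp_x}{1+tp_x}\le1,\qquad\tilde T_{xx'}=\sqrt{\omega_x}\,T_{xx'}\sqrt{\omega_{x'}}.$$
Apply (8) to both states and cancel the common factor $\det(I+tD)$. This gives
$$I_c(\rho,\mathcal M)=\int_0^\infty\Phi(t)\,\frac{dt}{t^2},\qquad\Phi(t)=\ln\det(I+\tilde T\circ\Gamma)-\ln\det(I+\tilde T).$$

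The matrices $\tilde T$ and $\tilde T\circ\Gamma$ are Hermitian, have zero diagonal, and have absolute row sums below $\frac13$. We may therefore expand the logarithms over closed walks $x_1,\dots,x_k,x_{k+1}=x_1$:
$$\Phi(t)=\sum_{k\ge2}\frac{(-1)^k}k\sum_{x_1,\dots,x_k}\Big(\prod_i\tilde T_{x_ix_{i+1}}\Big)\Big(1-\operatorname{Re}\prod_i\Gamma_{x_ix_{i+1}}\Big).$$

The entries of $\tilde T$ are nonnegative. Drop the signs and apply Lemma 6. By cyclic symmetry the $k$ edges of a walk contribute equally, which cancels the factor $1/k$. Thus
$$\Phi(t)\le\sum_{k\ge2}(k+1)\sum_{x,x'}\delta(\phi_x,\phi_{x'})\,\tilde T_{xx'}(\tilde T^{k-1})_{x'x}.$$
Since all $\omega_x\le1$, we have $(\tilde T^j)_{x'x}\le\sqrt{\omega_x\omega_{x'}}\,(T^j)_{x'x}$. With $K=\sum_{j\ge1}(j+2)T^j$ it follows that
$$\Phi(t)\le\sum_{x,x'}\delta(\phi_x,\phi_{x'})\,\omega_x\omega_{x'}\,T_{xx'}K_{xx'}.$$
Next,
$$\int_0^\infty\omega_x\omega_{x'}\frac{dt}{t^2}=\frac{uv\ln(u/v)}{u-v}\le v\Big(1+\ln\frac uv\Big),$$
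where the middle expression is read by continuity if $u=v$ or $v=0$. Each unordered pair occurs twice, so
$$I_c(\rho,\mathcal M)\le\sum_{\{x,x'\}}2\,T_{xx'}K_{xx'}\,\mu_{xx'}.$$

It remains to bound $K$, for which we use $\sum_{j\ge1}(j+2)3^{-j}=\frac74$.

The entries of $T$ are at most $2\lambda$ and its row sums are below $\frac13$. Hence $(T^j)_{xx'}\le2\lambda\,3^{-(j-1)}$ and $K_{xx'}\le\frac{21}2\lambda$. At distance one this gives $2T_{xx'}K_{xx'}\le42\lambda^2$.

By (10) and the triangle inequality for $d$, we also have $(T^j)_{xx'}\le3^{-j}\tau^{-d(x,x')}$. At distance $d$ this gives $K_{xx'}\le\frac74(8n\lambda)^d$, and so $2T_{xx'}K_{xx'}\le7(8n\lambda^2)^d$. ∎

*Proof of (13).* We have $H(A|Y)=\sum_yS(\sigma_y)$, where
$$\sigma_y=\sum_xq^{d(x,y)}(1-q)^{n-d(x,y)}p_x\phi_x\ \ge\ \sum_x\tfrac12\,q^{d(x,y)}p_x\phi_x.\tag{14}$$
The inequality uses $nq\le\frac12$.

We assign each pair $\{x,x'\}$ with $u=p_x\ge p_{x'}=v>0$ to one output $y$. The pair then receives a share of the two corresponding terms on the right of (14).

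* **Distance $d=1$.** Take $y=x'$. The pair receives a fraction $\frac1{2n}$ of the term $x'$ and a fraction $\frac12$ of the term $x$. Its share is $\frac v{4n}\phi_{x'}+\frac{qu}4\phi_x$. By Lemma 5 with $r=u/v$, the value of $S$ on this share is at least $\frac q4\ln\big(1+\frac1{nq}\big)\mu_{xx'}$.

* **Distance $d\ge2$.** Take $y$ within distance $\lceil d/2\rceil\le2d/3$ of both strings. The pair receives a fraction $(2n)^{-d}$ of each term. Its share is at least $\beta(v\phi_{x'}+u\phi_x)$, where $\beta=\frac12(2n)^{-d}q^{2d/3}$. By (7) and Lemma 5, the value of $S$ on this share is at least $\beta\ln2\cdot\mu_{xx'}$.

No term of (14) is overspent. Fix $y$ and a term $x$. If $x=y$, at most $n$ pairs of distance one use it, each taking $\frac1{2n}$. If $x\ne y$, only the pair $\{x,y\}$ can use it at distance one, taking $\frac12$. The pairs of larger distance take at most
$$\sum_{d\ge2}\binom nd(2n)^{-d}\le e^{1/2}-\tfrac32<\tfrac12.$$
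Applying (7) to each $\sigma_y$ and summing over $y$ proves (13). ∎

#### Comparison of gain and loss

**Proposition 8.** *Suppose that*
$$0<nq\le\tfrac12,\qquad q\ln\frac1{nq}\ge168\lambda^2,\qquad q^{2/3}\ge80n^2\lambda^2.$$
*Then $Q^{(1)}(\mathcal P_{\lambda,q}^{\otimes n})=0$.*

*Proof.* The third condition gives $n\lambda\le1/\sqrt{80}<\frac18$, so (9) holds. By the second condition, the coefficient of $W_1$ in (13) is at least that in (12). For $d\ge2$, the ratio of the coefficient of $W_d$ in (13) to that in (12) is
$$\frac{\ln2}{14}\Big(\frac{q^{2/3}}{16n^2\lambda^2}\Big)^d\ge\frac{25\ln2}{14}>1.$$
The right side of (11) is therefore nonpositive for every input. ∎

Together with Section 4.2 this gives the main result.

**Theorem 9.** *Let $\mathcal N_\lambda=\mathcal P_{\lambda,q}$ with $q=100\lambda^2/\ln(1/\lambda)$. For all sufficiently small $\lambda>0$:*

1. *$Q^{(1)}(\mathcal N_\lambda^{\otimes n})=0$ for every $n\le\lambda^{-1/4}$.*
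2. *In the computational basis with uniform input, the concatenated scheme has rate*
$$R\ge\Big(1-O\Big(\frac{\ln\ln(1/\lambda)}{\ln(1/\lambda)}\Big)\Big)\,Q(\mathcal N_\lambda)>0.$$

*Proof.* Let $\ln(1/\lambda)\ge100$ and $n\le\lambda^{-1/4}$. Then $nq\le\lambda^{7/4}\le\frac12$, and so $q\ln\frac1{nq}\ge175\lambda^2$. Moreover $80n^2\lambda^2\le80\lambda^{3/2}$. For small $\lambda$ this is below $q^{2/3}=\lambda^{4/3}(100/\ln(1/\lambda))^{2/3}$. Proposition 8 gives the first claim.

For small $\lambda$, Proposition 4 applies with $\kappa=100/\ln(1/\lambda)$. Since $R\le Q(\mathcal N_\lambda)\le C$, it gives the second claim. ∎

The theorem is asymptotic. We have not optimized the constants, and they require extremely small $\lambda$.

It also separates noise thresholds. By data processing, the first claim persists for all larger $q\le\frac12$, whereas Proposition 4 gives $R>0$ up to $q=\lambda^2/25$. As $\lambda\to0$, the scheme thus tolerates a factor $\Omega(\ln(1/\lambda))$ more phase noise than the coherent information of any block of at most $\lambda^{-1/4}$ uses.

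## 5 A flagged channel on which the scheme fails

### 5.1 Channels with commuting outputs

The gains in Section 4 rely on the environment holding non-commuting states. We now show that some non-commutativity is necessary. The argument is the classical one by which the more capable order passes to product channels [18].

**Proposition 10.** *Fix an amplitude basis. Suppose that the receiver's two output states commute, and that the environment's two output states commute. Then $R\le Q^{(1)}(\mathcal N)$ for every input distribution.*

*Proof.* By the chain rule and (3),
$$H(Z^L|U_{\mathcal F}B^L)\le\sum_{i\in\mathcal I}H(U_i|U^{i-1}B^L)=o(L).$$
Hence
$$LR_L=I(Z^L;B^L|U_{\mathcal F})-I(Z^L;E^L|U_{\mathcal F})+o(L).$$
Replace $E_i$ by $B_i$ one position at a time. With $V_i=(U_{\mathcal F},B^{i-1},E_{i+1}^L)$, the difference telescopes to
$$\sum_{i=1}^L\big[I(Z_i;B_i|V_i)-I(Z_i;E_i|V_i)\big].$$
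By assumption $V_i$ is classical. Conditioning on its value changes only the distribution of $Z_i$. By (2), each bracket is an average of single-use coherent informations, so it is at most $Q^{(1)}(\mathcal N)$. ∎

### 5.2 Positive capacity with zero rate

We need a channel that satisfies Proposition 10 in every basis and whose coherent information is superadditive. Let $\mathcal K$ apply one of the following maps and tell the receiver which was applied.

| Map | Probability | $\dim B$ | $\dim E$ |
|---|---|---|---|
| identity | $0.45$ | 2 | 1 |
| erasure | $0.31$ | 1 | 2 |
| $\mathcal T(\rho)=\frac13(\sigma_X\rho\sigma_X+\sigma_Y\rho\sigma_Y+\sigma_Z\rho\sigma_Z)$ | $0.24$ | 2 | 3 |

In the dilation the environment also learns which map was applied. Coherent informations are therefore averages over the maps.

**Theorem 11.** *On $\mathcal K$ the concatenated scheme has rate $R=0$, for every orthonormal amplitude basis and every input distribution. Nevertheless $Q(\mathcal K)>0$.*

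*Proof.* **The rate is zero.** An orthonormal basis corresponds to two unit Bloch vectors $\pm\vec r$. The map $\mathcal T$ multiplies Bloch vectors by $-\frac13$. Its two outputs commute and, after relabelling, form a binary symmetric channel with crossover probability $\frac13$.

The environment of $\mathcal T$ holds the $3\times3$ matrix with entries $\frac13\operatorname{tr}(\sigma_j\rho\sigma_k)$. For the two basis states this is $\frac13(I\pm J)$, where $J_{jk}=-i\sum_l\varepsilon_{jkl}r_l$ has eigenvalues $1,0,-1$. These two states commute and form an erasure channel with erasure probability $\frac13$. The other two maps clearly have commuting outputs. So Proposition 10 applies in every basis.

For every input distribution,
$$I(Z;E)=\big(0.31+\tfrac23\cdot0.24\big)H(Z)=0.47\,H(Z).$$
The function $v\mapsto h\big(\frac{1+h^{-1}(v)}3\big)$ is convex on $[0,1]$ [19], so it lies below its chord. Hence the binary symmetric channel conveys at most $(1-h(\frac13))H(Z)$. Moreover
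$$1-h\big(\tfrac13\big)=\tfrac53-\log_23<\tfrac1{12},$$
because $3^{12}>2^{19}$. Thus
$$I(Z;B)\le\big(0.45+\tfrac1{12}\cdot0.24\big)H(Z)=0.47\,H(Z).$$
Every input state is diagonal in some basis, so (2) gives $Q^{(1)}(\mathcal K)=0$. By Proposition 10, $R=0$.

**The capacity is positive.** We perturb a pure input and compare logarithmic singularities, following the method of Siddhu [20]. Let $\psi$ be the two-qubit singlet and put
$$\rho_t=(1-t)\psi+\tfrac t3(I-\psi).$$
Fix the maps applied on the two uses. Each of the three maps sends $I/2$ to the maximally mixed state, both for the receiver and for the environment.

Consider either party, with total output dimension $k$. Let $\sigma$ be that party's output on $\psi$, and let $r$ be the rank of $\sigma$. Since $\psi$ is pure, both $r$ and $H(\sigma)$ are the same for the two parties. The output on $\rho_t$ is
$$\Big(1-\frac{4t}3\Big)\sigma+\frac{4t}{3k}\,I.$$
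It has $k-r$ eigenvalues equal to $\frac{4t}{3k}$, and the others stay bounded away from zero as $t\to0$. Its entropy is therefore
$$H(\sigma)+\frac43\Big(1-\frac rk\Big)\,t\log_2\frac1t+O(t).$$
So this pair of maps has coherent information $\gamma\,t\log_2\frac1t+O(t)$, where
$$\gamma=\frac{4r}3\Big(\frac1{k_E}-\frac1{k_B}\Big).$$

The ranks can be read from the receiver's output. Applying $\mathcal T$ to one half of $\psi$ gives $(I-\psi)/3$, of rank three. Applying it to both halves gives a state with eigenvalues $\frac13,\frac29,\frac29,\frac29$. We obtain:

| Maps | $k_B$ | $k_E$ | $r$ | $\gamma$ |
|---|---|---|---|---|
| identity, identity | 4 | 1 | 1 | $1$ |
| erasure, erasure | 1 | 4 | 1 | $-1$ |
| identity, erasure | 2 | 2 | 2 | $0$ |
| identity, $\mathcal T$ | 4 | 3 | 3 | $1/3$ |
| erasure, $\mathcal T$ | 2 | 6 | 2 | $-8/9$ |
| $\mathcal T$, $\mathcal T$ | 4 | 9 | 4 | $-20/27$ |

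The average of $\gamma$ is
$$0.45^2-0.31^2+\tfrac23(0.45)(0.24)-\tfrac{16}9(0.31)(0.24)-\tfrac{20}{27}(0.24)^2=\tfrac{13}{3750}>0.$$
Hence $I_c(\rho_t,\mathcal K^{\otimes2})>0$ for small $t>0$, and $Q(\mathcal K)>0$. ∎

The proof of Proposition 10 uses only that the receiver can recover the amplitude string from his output and the revealed bits. Replacing the inner polar code by another code with this property would not help on $\mathcal K$. The theorem concerns the scheme applied to single channel uses, and does not cover an entangled amplitude basis on blocks of several uses.

## 6 Conclusions and outlook

### 6.1 Further directions

For the channels of Theorem 9, the least number of uses with positive coherent information lies between $\lambda^{-1/4}$ and $\lambda^{-2}$. The upper bound is given by the repetition code in Proposition 4. We do not know the correct exponent. Our splitting of the channel needs $n\lambda$ to be small, so reaching the exponent two would require a further idea.

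For the depolarizing channel, it remains open at which noise level the scheme first exceeds the hashing bound. Other sets $\mathcal S$ in Theorem 1 may improve on $0.184$.

It would also be interesting to find a variant of the scheme that has positive rate on $\mathcal K$ without being given the singlet in advance.

### 6.2 Conclusion

We have determined the asymptotic rate of the concatenated polar scheme on qubit-input channels as a supremum over finite blocks. This rate can exceed the coherent information, and it exceeds the hashing bound on an interval of depolarizing channels. For every $n$, there are strongly biased qubit Pauli channels with zero $n$-letter coherent information on which it comes arbitrarily close, in ratio, to the quantum capacity. On the channel $\mathcal K$ it is zero in every orthonormal basis, so the scheme does not achieve the capacity in general.
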